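# On the Approximation Capability of Sideways Moves for Scheduling Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized local search (RLS) accepts mutations that leave the fitness unchanged. When the fitness is the makespan of $n$ jobs on $k$ identical machines, these sideways moves have been treated as an obstacle, to be removed by a finer fitness function. We show that they improve the solutions that can be reached. For every $k\ge 2$, RLS on the plain makespan eventually finds a $4/3$-approximation with probability 1, and this ratio is tight. With lexicographic tie-breaking it can get stuck at a ratio arbitrarily close to $2k/(k+1)$. RLS may need exponential time to realize this advantage, but a variant that keeps its target machine for a while finds a $(4/3+\varepsilon)$-approximation in expected time $O(n)$ for fixed $k$ and $\varepsilon$. If a mutation may move up to $r$ jobs and $m=\min\{k,r\}\ge16$, the worst-case final ratio lies between $1+\Omega(1/\log m)$ and $1+O((\log\log m)^2/\log m)$.

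**Categories and Subject Descriptors:** F.2.2 Analysis of Algorithms and Problem Complexity: Sequencing and Scheduling

**General Terms:** Algorithms, Theory

**Keywords:** Local Search, Plateaus, Approximation, Scheduling

## 1. INTRODUCTION

The quality of a local search heuristic is usually judged by its worst local optimum. An evolutionary algorithm, however, need not stop there. It also accepts offspring of equal fitness, so it can walk along a plateau until an improvement becomes possible. Jansen and Wegener [9] showed on example functions that this can be decisive. We ask what it is worth for a classical NP-hard problem.

In the minimum makespan problem, $n$ jobs are assigned to $k\ge2$ identical machines so as to minimize the largest load. Graham [6] proved in 1969 that the LPT rule gives a $4/3$-approximation. The known guarantees for local optima are weaker. Finn and Horowitz [5] obtained the ratio $2k/(k+1)$ for moves of single jobs, and Schuurman and Vredeveld [12] showed that it remains tight when swaps are allowed. Brueggemann et al. [2] reached $3/2$ with a neighborhood of exponential size.

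For randomized search heuristics, Witt [13] established the tight ratio $4/3$ on two machines. Gunia [8] extended the upper bound to $2k/(k+1)$ on $k$ machines, in pseudo-polynomial time for fixed $k$. He observed that for $k>2$ the makespan permits a random walk that can slow down the search, and he introduced two more informative fitness functions. For the first, which compares the sorted loads lexicographically, he proved that $2k/(k+1)$ is tight. He gave no such bound for the makespan itself. This raises our question: *how good are the solutions that the random walk can reach, and what is lost by suppressing it?*

We use the terminology of [8]. Jobs are *objects* with volumes $w_1,\dots,w_n>0$, and machines are *bins* $B_1,\dots,B_k$. A search point $x\in\{1,\dots,k\}^n$ puts object $i$ into bin $B_{x_i}$, and $w_x(B)$ is the volume of bin $B$. The three fitness functions, all to be minimized, are:

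- $f(x)$, the largest volume of a bin;
- $g(x)$, the vector of bin volumes in non-increasing order, compared lexicographically;
- $h(x)$, the difference between the largest and the smallest volume of a bin.

*Definition 1.* [$\mathrm{RLS}_r$ on a fitness function $F$]

1. Choose $x$ uniformly at random.
2. Choose $x'$ uniformly among the points at Hamming distance $1,\dots,r$ from $x$.
3. If $F(x')\le F(x)$, set $x:=x'$.
4. Go to Step 2.

The usual RLS is $\mathrm{RLS}_1$. We also study the following variant. It still moves one object at a time and sees nothing but comparisons of $f$-values. The idea of keeping a direction for a random time is familiar from nonreversible Markov chains [3].

*Definition 2.* [Persistent RLS]

1. Choose $x$ and a target $\tau\in\{1,\dots,k\}$ uniformly at random.
2. Obtain $x'$ from $x$ by setting one uniformly chosen component to $\tau$.
3. If $f(x')\le f(x)$, set $x:=x'$.
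4. With probability $1/n$, draw $\tau$ anew uniformly at random. Go to Step 2.

Two other lines of work are close to ours. Kam et al. [10] ask whether one prescribed packing can be turned into another by single moves within a given capacity. We only need to reach some good packing. Sanders, Sivadasan and Skutella [11] maintain $(1+\varepsilon)$-approximate schedules online with a migration factor of $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$, and our Lemma 3 follows their rounding approach. A recent preprint [1] shows that deterministic algorithms need a factor of $2^{\Omega(1/\varepsilon)}$, using instances whose optimal schedule changes on every machine when one job arrives. Our Lemma 4 is a rigidity statement of the same kind and on the same scale. It concerns two schedules of one fixed set of jobs, and we use it to obstruct the search even when $r$ is much larger than $k$.

Section 2 shows that the final ratio of RLS on $f$ is exactly $4/3$ for every $k$. Section 3 examines the time needed to approach this ratio. Section 4 treats larger mutations, and Section 5 concludes.

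## 2. DEFINITIONS AND METHODOLOGY

Quality is always measured by $f$. We write $f_{\min}$ for its optimal value and call $x$ a *$c$-approximation* if $f(x)\le c f_{\min}$. Logarithms without a stated base are binary.

*Definition 3.* [Trap] A search point $x$ is an *$r$-trap* if no sequence of mutations accepted by $\mathrm{RLS}_r$ on $f$ leads from $x$ to a smaller $f$-value. The *final ratio* $\rho(k,r)$ is the supremum of $f(x)/f_{\min}$ over all $r$-traps of all instances with $k$ bins.

The search space is finite, so $\mathrm{RLS}_r$ on $f$ reaches an $r$-trap with probability 1. Conversely, every $r$-trap is the initial point with positive probability. Hence $\rho(k,r)$ is the best ratio that is eventually attained with probability 1 on every instance. It is non-increasing in $r$.

For comparison, we first record that larger mutations do not help on $g$ and $h$. The instance is of the type used in [8, 12, 13].

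**Lemma 1.** *For all $k\ge2$, $r\ge1$ and $\varepsilon>0$ there are an instance and a search point of ratio at least $2k/(k+1)-\varepsilon$ from which $\mathrm{RLS}_r$ on $g$ or $h$ never changes the $f$-value.*

*Proof.* Let $N>r+1$. Put two objects of volume 1 into $B_1$, and $N+r+1$ objects of volume $1/N$ into every other bin. Then $f(x)=2$, while $f_{\min}\to(k+1)/k$ as $N\to\infty$.

A mutation that changes the content of $B_1$ creates a bin of volume above 2. The average of the other bins then drops, so both $g$ and $h$ get worse. Any other mutation is accepted only if $B_2,\dots,B_k$ keep equal volumes, and then the new point has the same form as $x$. $\square$

On $f$ the algorithm has another option. It can make room in one bin by filling up the others. To see that enough room can always be made, scale the volumes so that $f_{\min}=1$. The total volume is then at most $k$, and no object exceeds 1.

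The following classification is in the spirit of Graham's analysis [6]. An object is *small*, *medium* or *large* if its volume lies in $(0,1/3]$, $(1/3,2/3]$ or $(2/3,1]$. Its *score* is 0, 1 or 2, respectively. The score of a bin is the sum of the scores of its objects. No bin of an optimal solution has a score above 2, so

$$\text{the scores of all objects sum to at most } 2k. \tag{1}$$

A randomized algorithm will not move exactly the objects we want, so we allow some noise. Fix $0\le\gamma\le1/4$ and $0<\eta\le1/3$.

*Definition 4.* [Requests] A *delivery* of an object $u$ to a bin $B$ not containing it transfers $u$, and further objects of total volume at most $\gamma$, into $B$. The objects move one at a time, in any order. There are two kinds of *requests*.

- $\mathrm{move}(u,B)$ is allowed if $u$ is not in $B$ and $w_x(B)+w_u\le4/3+\gamma$. It is served by any delivery of $u$ to $B$.
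- $\mathrm{drain}(A,B)$ is allowed if $A\ne B$, the small objects in $A$ have total volume above $\gamma$, and $w_x(B)\le1$. It is served by any delivery of a small object of $A$ to $B$ that takes a total volume of at least $\eta$ out of $A$.

The further objects of a delivery are always small. Call a bin *overloaded* if its volume exceeds $\theta:=4/3+2\gamma$. While an allowed request is served, the receiving bin is never overloaded. Therefore all these transfers are accepted on $f$ as long as $f(x)>\theta$.

**Lemma 2.** *Let $f_{\min}=1$. From any search point one can issue allowed requests such that, however they are served, $f(x)\le\theta$ is reached within $4k^2/\eta^2$ requests.*

*Proof.* Let $b(B)$ be the total volume of the medium and large objects in $B$. We work in rounds and stop as soon as $f(x)\le\theta$. Each round picks an overloaded bin $A$ and removes a volume of at least $\eta$ from it.

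Suppose that the small objects in $A$ have total volume above $\gamma$. Since $w_x(A)>1$, some bin $B$ has volume below 1. The round consists of $\mathrm{drain}(A,B)$.

Otherwise $b(A)>4/3$, so $A$ has score at least 3. We use the following procedure. Let $B\neq A$ and $\lambda$ satisfy

$$b(B)\le\lambda\quad\text{and}\quad\lambda+b(A)\ge2. \tag{2}$$

As long as $w_x(B)>\lambda+\gamma$, the small objects in $B$ have total volume above $\gamma$, and $w_x(A)+w_x(B)>2$. The total volume is at most $k$, so there is a third bin $C$ of volume below 1. We request $\mathrm{drain}(B,C)$. This moves only small objects and thus preserves (2). After at most $k/\eta$ requests we have $w_x(B)\le\lambda+\gamma$. We call this *lowering $B$ to $\lambda$*.

*Case 1: $A$ contains a medium object $u$.* By (1), some bin $B$ has score at most 1, and hence $b(B)\le2/3$. We lower $B$ to $2/3$ and request $\mathrm{move}(u,B)$.

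*Case 2: $A$ contains no medium object.* Then it contains at least two large ones. Let $u$ be a smallest of these. The score of $A$ is at least 4, so by (1) there is a bin $B$ of score 0, or there are two bins $B,B'$ of score 1. In the second situation we lower $B'$ to $2/3$ and request that the medium object of $B$ be moved to $B'$. In both situations $B$ now has score 0.

Put $\lambda:=4/3-w_u>0$. Since $b(A)\ge2w_u$, we have $\lambda+b(A)\ge4/3+w_u>2$. We lower $B$ to $\lambda$ and request $\mathrm{move}(u,B)$.

A bin that is not overloaded never becomes overloaded, and an overloaded bin receives nothing. So the bin $A$ of a round has received nothing before that round, and by construction it receives nothing during it. Each round thus removes at least $\eta$ from the initial content of a bin. There are at most $k/\eta$ rounds, each with at most $2k/\eta+2\le 4k/\eta$ requests. $\square$

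Without noise, the lemma gives our first result.

**Theorem 1.** *For every $k\ge2$ we have $\rho(k,1)=4/3$. In particular, RLS on $f$ finds a $4/3$-approximation with probability 1 from every initial point.*

*Proof.* Let $f_{\min}=1$ and apply Lemma 2 with $\gamma=0$ and $\eta=\min\{1/3,w_1,\dots,w_n\}$. Every allowed request can be served by a single transfer. Hence no point with $f(x)>4/3$ is a 1-trap.

For the lower bound let $0<\delta<1$. Put two objects of volume 2 into $B_1$, two objects of volume $1+\delta$ into $B_2$, and one object of volume $3+\delta$ into every further bin. Then $f(x)=4$ and $f_{\min}=3+\delta$. Every single transfer creates a volume above 4, so $x$ is a 1-trap. Now let $\delta\to0$. $\square$

## 3. WORST-CASE RUNNING TIME

The path of Lemma 2 may have to remove very many tiny objects from one bin. RLS tends to spread tiny objects evenly, so it rarely follows such a path.

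**Theorem 2.** *Fix $k\ge2$ and $\varepsilon>0$. For all sufficiently large $n$ there is an instance on which, with probability $\Omega(1)$, RLS on $f$ finds no $(2k/(k+1)-\varepsilon)$-approximation within $2^{\Omega(n)}$ generations.*

*Proof.* Take two objects of volume 1 and $n-2$ equal *grains* of total volume $(k-1)(1+\delta)$. For a sufficiently small constant $0<\delta\le1/2$ and large $n$, we have $2/f_{\min}>2k/(k+1)-\varepsilon$. It suffices to keep the two unit objects together.

Choose an integer $c$ with $e^{-c}\le\delta/(16k)$. With probability $k^{-2}(1-2/n)^{cn}=\Omega(1)$, both unit objects start in $B_1$ and are not selected in the first $cn$ generations. Given this, Markov's inequality shows that with probability at least $1/2$ all but a fraction $\delta/(8k)$ of the grains are selected in this period. We condition on the unit objects starting in $B_1$ and on a sequence of selected objects with these properties.

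Consider an auxiliary process that uses the same random choices as RLS. It never moves a unit object, and it carries out a proposed transfer of a grain unless the destination is $B_1$. In this process the grains move independently. By symmetry, a grain that has been selected at least once is uniformly distributed over $B_2,\dots,B_k$.

Thus each of these bins always has expected volume at most $1+\delta\le3/2$. After generation $cn$ its expected volume is at least $1+\delta/2$, while $B_1$ has volume at most $2+\delta/4$. By Chernoff bounds and a union bound, the following holds for $2^{\Omega(n)}$ generations with probability $1-2^{-\Omega(n)}$: the volumes of $B_2,\dots,B_k$ stay below 2, and after generation $cn$ they stay above $1+\delta/4$.

On this event RLS coincides with the auxiliary process, by induction. Indeed, $B_1$ is the only fullest bin, so transfers into $B_1$ are rejected. All other transfers of grains are accepted. Moving a unit object after generation $cn$ would create a volume above $2+\delta/4$ and is rejected. $\square$

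Persistent RLS avoids this difficulty. While the target is unchanged, no other bin gains volume, so the room made in a bin is not lost again.

**Theorem 3.** *Fix $k\ge2$ and $\varepsilon>0$. On every instance and from every initial search point, persistent RLS finds a $(4/3+\varepsilon)$-approximation within $O(n)$ generations in expectation. The hidden constant depends only on $k$ and $\varepsilon$.*

*Proof.* Let $f_{\min}=1$ and put

$$\gamma:=\min\{\varepsilon/2,\,1/4\},\qquad\delta:=\frac{\gamma}{4k},\qquad\pi:=\frac{\delta^2}{8},\qquad\eta:=\frac{\gamma\pi}{2}.$$

A *phase* lasts from one draw of the target to the next. The target, the length and the selected objects of a phase are independent of the past, and the target is independent of the other two. The expected length is $n$.

For an object $u$, let $E_u$ be the event that $u$ is selected in the phase and that all other selected objects have total volume at most $\gamma$. We first show $\mathrm{Prob}(E_u)\ge\pi$.

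Let $1\le j\le\lceil\delta n\rceil$. The phase has length $j$ with probability $(1-1/n)^{j-1}/n\ge1/(2n)$. Given this length, suppose that $u$ is selected in a particular generation. The other $j-1$ generations select $u$ again with probability at most $\delta\le1/4$. The expected volume they select is at most $\delta k=\gamma/4$, so it exceeds $\gamma$ with probability at most $1/4$. Summing over $j$ and over the position of the unique selection of $u$ gives

$$\mathrm{Prob}(E_u)\ge\sum_{j=1}^{\lceil\delta n\rceil}\frac1{2n}\cdot\frac{j}{2n}\ge\frac{\delta^2}{8}=\pi .$$

If the target is $B$ and $E_u$ occurs, the phase serves an allowed request $\mathrm{move}(u,B)$, unless $f(x)\le\theta$ is reached on the way. This has probability at least $\pi/k$.

For an allowed request $\mathrm{drain}(A,B)$, let $Z$ be the total volume of those small objects $u$ in $A$ for which $E_u$ occurs. All these objects are selected in the phase, so $Z\le1/3+\gamma<1$. Moreover $\mathrm E(Z)\ge\gamma\pi=2\eta$, and therefore $\mathrm{Prob}(Z\ge\eta)\ge\eta$. If $Z\ge\eta$ and the target is $B$, the phase serves the request or reaches $f(x)\le\theta$.

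So each phase serves the next request of Lemma 2, or finishes the task, with probability at least $\eta/k$. Let $M:=\lceil4k^2/\eta^2\rceil$. From any search point, the next $M$ phases reach $f(x)\le\theta\le4/3+\varepsilon$ with probability at least $(\eta/k)^M$. The expected number of phases is at most $M(k/\eta)^M$. By Wald's identity, the expected number of generations is at most $n$ times this constant. $\square$

Note that the gain depends on the coarse fitness function. On $g$ or $h$, no rule for proposing single transfers escapes from the search point of Lemma 1.

## 4. ANALYSIS OF LARGER MUTATIONS

We now determine how $\rho(k,r)$ approaches 1. The idea for the upper bound is to find a few bins, including a fullest one, whose big objects can be repacked among themselves. Sideways moves park all their other objects elsewhere, and then one mutation does the repacking.

To find these bins we use the Steinitz lemma in the manner of Eisenbrand and Weismantel [4]. We need the form proved by Grinberg and Sevast'yanov [7]: *for any norm on $\mathbb R^D$, finitely many vectors of norm at most $\Delta$ with sum zero can be ordered such that all partial sums have norm at most $D\Delta$.*

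**Lemma 3.** *Let $0<\varepsilon\le\alpha\le1/4$, $D:=\lceil\log_{1+\varepsilon}(1/\alpha)\rceil$ and $t:=(17/\alpha)^D$. Let $k,r\ge t/\varepsilon$, and let $x$ be an $r$-trap such that no object has its volume in $(\varepsilon f(x),\alpha f(x)]$. Then $f_{\min}>(1-2\varepsilon)f(x)$. The condition on $k$ can be dropped if all volumes exceed $\alpha f(x)$.*

For $\alpha=\varepsilon$ the lemma places no restriction on the volumes.

*Proof.* Scale so that $f(x)=1$, and suppose that a point $y$ has $f(y)\le1-2\varepsilon$. All points reachable from $x$ have $f$-value 1. We replace $x$ by one of them with the fewest bins of volume 1, and assume $w_x(B_1)=1$.

Call an object *big* if its volume exceeds $\alpha$. Its *type* is the index $j\in\{1,\dots,D\}$ for which its volume lies in $(\alpha(1+\varepsilon)^{j-1},\alpha(1+\varepsilon)^j]$. For each bin $B_i$, let $z_i\in\mathbb Z^D$ be the vector of its type counts in $x$ minus the vector of its type counts in $y$. Then $\|z_i\|_1\le2/\alpha$ and $\sum_iz_i=0$.

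Let $S$ be an inclusion-minimal set of indices with $1\in S$ and $\sum_{i\in S}z_i=0$. Order $S$ by the Steinitz lemma. The partial sums of lengths $0,\dots,|S|-1$ are distinct, since otherwise $S$ would split into two non-empty sets with sum zero. These sums are integer vectors of $\ell_1$-norm at most $R:=\lfloor2D/\alpha\rfloor$. Hence

$$|S|\le2^D\binom{R+D}{D}\le\bigl(2e(2/\alpha+1)\bigr)^D\le t .$$

The objects that are not big have volume at most $\varepsilon$. We remove them from the bins of $S$ one at a time, each into a bin outside $S$ of volume below $1-\varepsilon$. Such a bin always exists, because otherwise the total volume would be at least

$$(k-t)(1-\varepsilon)\ge k(1-\varepsilon)^2>k(1-2\varepsilon).$$

These transfers are accepted and create no new bin of volume 1. They are the only place where the condition on $k$ is used.

The bins of $S$ now hold at most $t/\alpha\le r$ objects. Together they hold as many big objects of each type as they do in $y$. So at most one mutation is needed to give each of them its type counts from $y$. Afterwards each has volume at most $(1+\varepsilon)(1-2\varepsilon)<1$. The number of bins of volume 1 has dropped, a contradiction. $\square$

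For the lower bound we construct an instance with only two kinds of good packings. A change in one bin will force changes in two others, and so on through $d$ levels. The ratio will be $1+\Omega(1/d)$, because all volumes are integers of size $O(d)$.

Fix $d\ge2$ and $k\ge3\cdot2^d$, and let $T:=6000d$. The instance $W_{d,k}$ consists of *tokens* and *anchors*. For every *level* $j\in\{0,\dots,d\}$ and all $p,q\in\{0,1\}$ there are $2^j$ tokens of type $(j,p,q)$. The *code* of such a token is

$$200d+49j+7b+a,\qquad\text{where }(a,b)=\begin{cases}(p,\,2q)&\text{for even }j,\\ (2q,\,p)&\text{for odd }j.\end{cases}$$

A token is *marked* if $p\ne q$ and $j<d$. Its volume is three times its code, plus 1 if it is marked.

There are exactly $k$ anchors. Each is associated with two groups of token types.

| anchor | copies | group 0 | group 1 |
|---|---|---|---|
| root | $1$ | $(0,0,1),\ (0,1,0)$ | $(0,0,0),\ (0,1,1)$ |
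| $(j,p)$ for $0\le j<d$, $p\in\{0,1\}$ | $2^j$ | $(j,p,p)$, twice $(j+1,1-p,p)$ | $(j,p,1-p)$, twice $(j+1,p,p)$ |
| leaf | $2^d$ | $(d,0,0),\ (d,1,1)$ | $(d,0,1),\ (d,1,0)$ |
| filler | $k-3\cdot2^d+1$ | empty | empty |

The two groups of an anchor have the same size and the same sums of $j$, $a$ and $b$. Hence they have the same sum of codes, say $\sigma$. The anchor gets the volume $T-3\sigma$.

A search point is *in state $s\in\{0,1\}$* if every bin consists of one anchor and its group $s$. For either $s$, the groups in the table use exactly $2^j$ tokens of each type $(j,p,q)$. So both states exist.

In state 0, the bins of the root and of the anchors $(j,p)$ with $j\le d-2$ contain two marked tokens each. These $2^d-1$ bins have volume $T+2$, and all others have volume $T$. In state 1, no bin contains more than one marked token, and the $f$-value is $T+1$.

**Lemma 4.** *Every search point of $W_{d,k}$ with $f(x)\le T+2$ is in state 0 or in state 1.*

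*Proof.* All codes lie in $[200d,257d]$. Every anchor therefore has volume at least $T-9\cdot257d>(T+2)/2$, and each bin contains exactly one anchor.

Ignore the extra unit of the marked tokens. Then all bin volumes are multiples of 3 and at most $T+2$, hence at most $T$. They sum to $kT$, so they all equal $T$. Thus the codes in each bin sum to the value $\sigma$ of its anchor, and $\sigma<800d$.

A sum of $i\le3$ codes lies in $[200di,\,200d(i+1))$, and a sum of more codes is at least $800d$. So each bin contains as many tokens as the groups of its anchor. Over at most three tokens, the sums of $a$ and of $b$ are at most 6. Reading the rest of $\sigma$ in base 7, we see that the sums of $a$, $b$ and $j$ also agree with those of the groups.

Next we determine the individual levels. Among the multisets of integers with a given size and sum, the sum of squares is minimized only by the one whose elements differ by at most 1. The levels in every group have this form. The sum of the squared levels over all tokens does not depend on the search point, and in state 0 every bin attains its minimum. Hence every bin attains its minimum in $x$ as well, and its tokens have the same levels as the groups of its anchor.

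The bin of a root or leaf thus contains two tokens of the right level whose $p$-values sum to 1 and whose $q$-values sum to 1. They form one of its groups.

The bin of an anchor $(j,p)$ contains tokens $(j,p_0,q_0)$, $(j+1,p_1,q_1)$ and $(j+1,p_2,q_2)$. The sums of $a$ and $b$, in an order depending on the parity of $j$, give

$$p_0+2q_1+2q_2=5p\qquad\text{and}\qquad2q_0+p_1+p_2=2 .$$

It follows that $p_0=q_1=q_2=p$ and $p_1=p_2=1-q_0$. Again the tokens form one of the two groups.

Finally, let $s$, $s_{j,p}$ and $\ell$ be the numbers of roots, anchors $(j,p)$ and leaves that use group 1. Counting the tokens of type $(j,p,p)$ on each level yields

$$s+(1-s_{0,p})=1,$$
$$2s_{j-1,p}+(2^j-s_{j,p})=2^j\quad(0<j<d),$$
$$2s_{d-1,p}+(2^d-\ell)=2^d .$$

So $s_{j,p}=2^js$ and $\ell=2^ds$. Since $s\in\{0,1\}$, all anchors use group $s$. $\square$

Changing the state requires a large mutation. We will see that it also requires much free space, which gives a lower bound even for very large $r$.

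**Theorem 4.** *There are absolute constants $c,C>0$ such that, whenever $m:=\min\{k,r\}\ge16$,*

$$1+\frac{c}{\log m}\;\le\;\rho(k,r)\;\le\;1+C\,\frac{(\log\log m)^2}{\log m}.$$

*Proof.* We begin with the upper bound and use Lemma 3 with $\alpha=\varepsilon$. There is a constant $C_1\ge1$ with $\log(t/\varepsilon)\le C_1\varepsilon^{-1}\log^2(1/\varepsilon)$ for all $\varepsilon\le1/4$. Put $\varepsilon:=C_1(\log\log m)^2/\log m$.

If $\varepsilon>1/4$, Theorem 1 gives $\rho(k,r)\le4/3\le1+4\varepsilon$. Otherwise $\log(1/\varepsilon)\le\log\log m$ implies $t/\varepsilon\le m$, and Lemma 3 gives $\rho(k,r)\le1/(1-2\varepsilon)\le1+4\varepsilon$.

For the lower bound, let $d_1$ be the least integer with $2^{d_1}\ge r+2$, and let $d_2$ be the greatest integer with $3\cdot2^{d_2}\le k$. Put $d:=\min\{d_1,d_2\}$. Then $2\le d\le\log m+2$, so $T=O(\log m)$.

*Case 1: $d=d_1$.* Start $W_{d,k}$ in state 0. By Lemma 4, an accepted mutation leads to state 0 or state 1. To reach state 1, each of the $2^d-1>r$ bins of volume $T+2$ would have to lose an object. So the initial point is an $r$-trap, and its ratio is $(T+2)/(T+1)$.

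*Case 2: $d=d_2$.* Now $k<6\cdot2^d$. The total volume of $W_{d,k}$ is $kT+2(2^d-1)<k(T+1)$. We add equal grains, each of volume at most $1/(24r)$, so that the total volume becomes exactly $k(T+2-1/12)$.

Arrange the original objects in state 0 or state 1, and insert the grains one by one into a currently emptiest bin. A bin that receives a grain ends with volume at most $T+2-1/24$. From state 1 this shows $f_{\min}\le T+2-1/24$. From state 0 it gives a point $x$ with $f(x)=T+2$. We claim that $x$ is an $r$-trap.

In every point reachable from $x$, the original objects are in state 0 or state 1 by Lemma 4. The free space of a bin, measured up to $T+2$, is non-negative, and the total free space is

$$k/12<2^{d-1}\le2^d-2. \tag{3}$$

Suppose that an accepted mutation leads from state 0 to state 1. Before it, $2^d-1$ bins are filled to $T+2$ by original objects, so they contain no grains. After it, the original objects in each of these bins have volume at most $T+1$, and these bins together contain at most $r$ grains. Their free space is then at least $2^d-1-1/24$, contradicting (3).

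So the state remains 0, and the $f$-value remains $T+2$. In both cases

$$\rho(k,r)\ge1+\frac{1}{24(T+2)}=1+\Omega\!\left(\frac1{\log m}\right).\qquad\square$$

The gap between the two bounds disappears if tiny objects are excluded.

**Corollary 1.** *Consider the instances, with any number of bins, in which every volume is at least $f_{\min}/11$. The supremum of the ratios of their $r$-traps is $1+\Theta(1/\log r)$ as $r\to\infty$.*

*Proof.* All volumes in $W_{d,k}$ are at least $T/10\ge f_{\min}/11$, so Case 1 above, with $k$ large, gives the lower bound. By Theorem 1, all volumes at an $r$-trap $x$ of the class are at least $3f(x)/44>f(x)/15$. Lemma 3 therefore applies with $\alpha=1/15$ and without a condition on $k$. In this case $t/\varepsilon=2^{O(1/\varepsilon)}$, so we may take $\varepsilon=O(1/\log r)$. $\square$

## 5. CONCLUSIONS

A more informative fitness function can make the final solution worse. On the plain makespan, the ratio $4/3$ known for two machines holds for any number of machines, and larger mutations bring it close to 1 when there are many machines. On $g$ and $h$, the search can get stuck near $2k/(k+1)$ for every fixed mutation size. Ordinary RLS may be too slow to profit from this difference, but a persistent target reaches $4/3+\varepsilon$ in expected linear time for fixed $k$ and $\varepsilon$.

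Our constant in Theorem 3 is exponential in a polynomial of $k/\varepsilon$, and we do not know its true order. The factor $(\log\log m)^2$ in Theorem 4 also remains open, as does the exact value of $\rho(k,2)$ for $k\ge3$.

## 6. REFERENCES

[1] An Exponential Lower Bound on the Migration Factor for Online Makespan Scheduling. Preprint, arXiv:2612.11324, 2026.

[2] T. Brueggemann, J. Hurink, T. Vredeveld, and G. Woeginger. Exponential Size Neighborhoods for Makespan Minimization Scheduling. *Naval Research Logistics*, 58(8):795–803, 2011.

[3] P. Diaconis, S. Holmes, and R. Neal. Analysis of a Nonreversible Markov Chain Sampler. *Annals of Applied Probability*, 10(3):726–752, 2000.

[4] F. Eisenbrand and R. Weismantel. Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

[5] G. Finn and E. Horowitz. A Linear Time Approximation Algorithm for Multiprocessor Scheduling. *BIT*, 19:312–320, 1979.

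[6] R. Graham. Bounds on Multiprocessing Timing Anomalies. *SIAM Journal on Applied Mathematics*, 17(2):416–429, 1969.

[7] V. Grinberg and S. Sevast'yanov. Value of the Steinitz Constant. *Functional Analysis and Its Applications*, 14:125–126, 1980.

[8] C. Gunia. On the Analysis of the Approximation Capability of Simple Evolutionary Algorithms for Scheduling Problems. In *Proceedings of GECCO*, pages 571–578, 2005.

[9] T. Jansen and I. Wegener. Evolutionary Algorithms – How to Cope with Plateaus of Constant Fitness and When to Reject Strings of the Same Fitness. *IEEE Transactions on Evolutionary Computation*, 5(6):589–599, 2001.

[10] J. Kam, S. Kamali, A. Miller, and N. Nishimura. Reconfiguration of Multisets with Applications to Bin Packing. In *Proceedings of WALCOM*, 2024. Full version: arXiv:2405.05535.

[11] P. Sanders, N. Sivadasan, and M. Skutella. Online Scheduling with Bounded Migration. *Mathematics of Operations Research*, 34(2):481–498, 2009.

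[12] P. Schuurman and T. Vredeveld. Performance Guarantees of Local Search for Multiprocessor Scheduling. *INFORMS Journal on Computing*, 19(1):52–63, 2007.

[13] C. Witt. Worst-Case and Average-Case Approximations by Simple Randomized Search Heuristics. In *Proceedings of STACS*, volume 3404 of *LNCS*, pages 44–56, 2005.
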